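# Nowhere to Hide! Why $R_1+R_2$ Rules Out the Perfect Discriminator

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-centered gradient penalties are credited with making GANs stable. Yet on finite data, a discriminator that is flat at each sample pays no penalty and can separate real from fake by any margin. We explain why the penalties can work anyway. Backpropagation through leaky ReLU does not minimize the penalized loss: the biases never feel the penalties, and they push hidden slopes out onto the samples. First, we bound the separation at every equilibrium of any piecewise-linear discriminator, independently of depth and width. Second, we prove that perfect separation cannot persist, from any initialization and against any generator. This covers fully trained networks with one hidden layer, and networks of any depth whose hidden weights are either fixed, or bounded and combined with centered units. The result fails if either penalty is removed or the activation is smoothed, however slightly. As consequences, we prove global convergence of the Dirac GAN with deep discriminators and identify the discriminator's equilibrium gradient as a transport displacement.

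## 1 Introduction

A basic obstacle to training generative adversarial networks (GANs) is the *perfect discriminator*. When real and fake samples are disjoint, the discriminator can separate them while remaining flat around each one, leaving the generator with no signal [1]. The standard remedy is to penalize its input gradient on real data ($R_1$) or fake data ($R_2$) [2, 3]. Huang et al. [4] combine both penalties with the relativistic pairing loss (RpGAN [5]) and obtain a simple, stable model, R3GAN.

Existing theory does not explain this success. The convergence guarantees of [3, 4, 6] are local. Far from equilibrium, the objective even predicts failure, since a perfect discriminator pays neither penalty. Thanh-Tung et al. [7] conclude from this that penalties at the samples cannot prevent overfitting. A recent successor to R3GAN [8] likewise notes that they do not forbid amplifying a separating response.

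Three observations in [4] suggest that the objective is not the whole story:

- With $R_1$ alone, the gradient on fake samples explodes.
- Replacing leaky ReLU by its smooth approximation SMU [9] hurts performance, for reasons left open.
- With both penalties, the gradient norms on real and fake data nearly agree.

We study the update that backpropagation computes. It trains the weights on the penalized loss and the biases on the unpenalized loss. We show that this mismatch acts as a global regularizer. Any separation that is invisible in the gradients at the samples must be paid for by growth of the biases, and the biases cannot outgrow the first layer.

In summary, we prove that $R_1+R_2$ training of these networks cannot approach the infimum of its own loss, and that both penalties and the kink of the activation are needed for this. The same mechanism gives a mathematical counterpart to each observation above.

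## 2 Two Losses in One Network: What Backpropagation Does with $R_1+R_2$

### 2.1 The Objective

Let $x$ be a real sample and $y$ a fake sample, both of norm at most $r$. We call $s=D(y)-D(x)$ the *margin* of the pair. With the sign convention of [4], the discriminator's loss is

$$
\ell=-\mathbb E f(s)+\frac{\gamma_1}{2}\mathbb E|\nabla D(x)|^2+\frac{\gamma_2}{2}\mathbb E|\nabla D(y)|^2,\qquad f(s)=-\log(1+e^{-s}). \tag{1}
$$

On disjoint finite samples, $\inf\ell=0$ already for one sufficiently wide hidden layer, whatever the penalty strengths (Appendix D). Along a minimizing sequence, every margin tends to infinity. Our bounds will involve

$$
\rho=r^2\left(\frac1{\gamma_1}+\frac1{\gamma_2}\right).
$$

### 2.2 The Update

Backpropagation differentiates Eq. 1 with the on/off state, or *gate*, of each leaky ReLU held fixed. With fixed gates, $\nabla D$ does not depend on the biases. The true penalties do depend on them, and jump whenever a kink crosses a sample. The update does not see these jumps, so it can increase $\ell$ at arbitrarily small learning rates.

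We analyze this update in continuous time, including trajectories that slide along kinks. The distribution of $(x,y)$ may change arbitrarily during training, so the results in this section make no assumption on the generator beyond bounded outputs.

### 2.3 Training Dynamics

We call the weights strictly between the first and last linear layers the *hidden weights*.

**Proposition I.** (Informal) *Take any normalization-free leaky ReLU discriminator, with all layers trained. At every equilibrium, some pair has margin at most $\log(1+\rho)$. The same holds at arbitrarily late times along any trajectory with bounded biases and hidden weights.*

The bound does not depend on the architecture or the number of samples. For $256\times256$ color images with values in $[-1,1]$ and $\gamma_1=\gamma_2=15$, it is about 10 logits.

A perfect discriminator is normally approached as the parameters diverge, so equilibria alone do not settle the question. Our main result closes this route.

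**Proposition II.** (Informal) *Suppose the discriminator has*

1. *one hidden layer, with all parameters trained; or*
2. *any depth, with fixed hidden weights and everything else trained; or*
3. *any depth and centered units, with all layers trained and the hidden weights kept bounded.*

*Then, from every initialization and against every generator,*

$$
\liminf_{t\to\infty}\ \inf_{\text{pairs}}\ s\ \le\ \log(1+\lambda\rho).
$$

*Here $\lambda$ depends only on $r$, the architecture, and the hidden weights or their bound. For $m$ units in one hidden layer, $\lambda=1+mr^2/2$. With $R_1$ alone, all margins can tend to infinity only if the gradient on fake samples is unbounded.*

A centered unit subtracts its own output at the zero input. For dense layers this only reparameterizes the biases. Hidden weights can be kept bounded by weight or spectral normalization. Appendices A–C state and prove both propositions.

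**Discussion.** The behavior of automatic differentiation on such penalties is known. Gulrajani et al. [10] note the missing second derivatives. Etmann [11] describes the resulting jumps in the loss and argues that they are mostly harmless. Fel et al. [12] record that no penalty gradient reaches the biases. Our starting identities combine the input-plus-bias decomposition of ReLU networks [13] with norm identities of the kind in [14]. Our bound on the biases is a continuous-time relative of the perceptron cycling theorem [15] and of Meshulam's theorem on affine projections [16]. To our knowledge, it has not been shown before that the missing derivatives exclude the perfect discriminator.

### 2.4 A Small Demonstration

Let $\sigma(z)=\max(z,\alpha z)$, with a real sample at $-1$ and a fake sample at $1$. Consider the ramp

$$
D(x)=a\,[\sigma(wx+b)-\sigma(wx-b)],\qquad a>0,\quad 0<b<w. \tag{2}
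$$

It is flat at both samples and has margin $s=2(1-\alpha)ab$. Sending $a\to\infty$ would drive $\ell$ to zero. The actual update is

$$
\dot a=2(1-\alpha)f'(s)\,b,\qquad \dot b=2(1-\alpha)f'(s)\,a,\qquad \dot w=0.
$$

The ramp widens as it rises. In finite time $b=w$, and its slope reaches the samples, where the penalties act. Proposition II shows that no arrangement of kinks can avoid this forever.

## 3 A Roadmap of Ablations

We now change one ingredient at a time. Each row below is proved, with Configs B–E given by explicit examples in Appendix D.

| Config | Change | Outcome |
|---|---|---|
| A | Setting of Proposition II | Separation above a fixed level never persists |
| B | Smooth the activation | Arbitrarily large, nearly flat separation can persist |
| C | Remove $R_2$ | Margin and gradient on fake data can diverge |
| D | Remove $R_1$ | Margin and gradient on real data can diverge |
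| E | Steer bounded hidden weights, without centering | Margin can diverge with zero gradients |

**Proposition III.** (Informal) *The margin bound of Proposition II fails in each of Configs B–E.*

Config B includes SMU at every value of its smoothing parameter, as well as GELU and Swish. With a smooth activation, the update is the true gradient of $\ell$, so a nearly perfect discriminator remains nearly perfect. Leaky ReLU and its smooth approximations therefore have different long-term behavior, however close they are as functions.

## 4 Consequences for the Generator

### 4.1 Global Convergence on the Dirac Problem

The Dirac problem has one real sample at the origin and one trainable fake sample. The analyses in [3, 4] use a one-parameter linear discriminator, which cannot be flat and perfect at once. A neural discriminator can.

**Proposition IV.** (Informal) *Take any discriminator from Proposition II, with a trainable linear skip connection, and let $\gamma_2>0$. Under simultaneous training, the fake sample converges to the real one from every initialization.*

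No relation between the depth and the penalty strengths is required. The proof is in Appendix E.

### 4.2 Equilibria Compute Displacements

**Proposition V.** (Informal) *Suppose that, at an equilibrium of the discriminator, distinct occupied linear regions send linearly independent signals back to the first layer. Then each region holds equal weighted real and fake mass, and its slope points from its real barycenter to its fake barycenter.*

In particular, the weighted gradient norms on real and fake data are equal. For the linear loss $f(s)=s$, the weights disappear, giving the balance seen approximately in [4, 8]. For this loss, in one dimension and with one hidden layer and a skip connection, independence is unnecessary. The slope is then a local average of the optimal transport displacement. Both statements are proved in Appendix F.

## 5 Discussion and Limitations

Our unconditional result does not cover deep networks with unconstrained hidden weights, such as R3GAN itself. For those we prove only Proposition I. This case remains open, and it is the one in which [8] reports large growth of activations. We also analyze gradient dynamics, whereas R3GAN uses Adam.

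For the logistic loss, the margin bound concerns the least separated pair at arbitrarily late times. It allows most pairs to be well separated, and it allows long periods of overfitting. For the linear loss, we bound the mean margin on time average. The constant $\lambda$ can be very large for deep networks.

We prove convergence of the generator only on the Dirac problem. We report no experiments, so whether Config B accounts for the measured gap between SMU and leaky ReLU is untested.

## 6 Conclusion

As an objective, $R_1+R_2$ admits the perfect discriminator. As an update computed through leaky ReLU, it excludes that discriminator for the networks studied here, because the biases move slopes to where the penalties can see them. Analyses that replace training by the optimal discriminator, or the activation by a smooth one, lose this effect.

# Appendices

## A The Backpropagation Vector Field

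**Summary.** We define the networks and their dynamics, then derive three exact identities. All norms of parameters are Euclidean.

**Definition A.1 (Networks).** Fix $0\le\alpha<1$ and $\sigma(z)=\max(z,\alpha z)$. A discriminator has a first linear layer $W$ (dense or convolutional), biases $b$, hidden weights $A$, output weights $a$, and an optional skip connection $u$. It computes

$$
z_j(x)=\langle k_j,Wx\rangle+\langle e_j,b\rangle+\sum_{i<j}c_{ji}\,\sigma(z_i(x)),\qquad j=1,\dots,m,
$$

$$
D(x)=\langle a,\Phi(x)\rangle+\langle u,x\rangle .
$$

Here $\Phi(x)$ is a linear function of $(Wx,b,\sigma(z_1),\dots,\sigma(z_m))$. Its coefficients, and $k_j,e_j,c_{ji}$, are continuous functions of $A$. If there is no skip connection, $u$ is omitted everywhere.

This class includes multilayer perceptrons and convolutional ResNets with linear resampling. We write $\psi_{\rm in}=(W,u)$ and $\psi_{\rm out}=(a,u)$.

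For a gate pattern $\tau\in\{\alpha,1\}^m$, replace each $\sigma(z_j)$ by $\tau_jz_j$. This gives functions $z_j^\tau$ and

$$
D^\tau(x)=\langle g^\tau,x\rangle+\langle h^\tau,b\rangle . \tag{3}
$$

Three properties follow from the definition:

- $g^\tau$ is linear in $\psi_{\rm in}$ and independent of $b$.
- $h^\tau$ is independent of $\psi_{\rm in}$ and $b$.
- Both are linear in $\psi_{\rm out}$.

A pattern is *admissible* at $x$ if $\tau_j=1$ whenever $z_j(x)>0$, and $\tau_j=\alpha$ whenever $z_j(x)<0$. By induction on $j$, we then have $z_j^\tau(x)=z_j(x)$ and $D^\tau(x)=D(x)$.

**Definition A.2 (Trajectories).** At time $t$, let $(x,y,\tau,\tau')$ be random, with $\tau$ admissible at $x$ and $\tau'$ admissible at $y$. Its law may depend on $t$ in any measurable way. Put $g_x=g^\tau$ and $g_y=g^{\tau'}$. For $\gamma_1,\gamma_2\ge0$, the backpropagation field is

$$
v=\nabla_{(W,b,a,u)}\,\mathbb E\Big[f\big(D^{\tau'}(y)-D^\tau(x)\big)-\tfrac{\gamma_1}{2}|g_x|^2-\tfrac{\gamma_2}{2}|g_y|^2\Big], \tag{4}
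$$

where the law is held fixed during differentiation.

A *trajectory* is a locally absolutely continuous path $(W,b,a,u)$ on $[0,\infty)$ with derivative $v$ almost everywhere. The hidden weights follow any measurable, locally bounded path. In particular, they may be trained by any rule. An *equilibrium* is a point and a law with $v=0$.

Random gates account for sliding along kinks. For fixed finite samples and continuous $A(t)$, the possible values of $v$ form a nonempty compact convex set that varies upper semicontinuously, so solutions exist locally [17]. Our results hold for every trajectory and do not use uniqueness.

**Assumption I.** *The function $f$ is $C^1$ with $0<f'\le1$, and $|x|,|y|\le r$ at all times.*

Both the logistic and the linear loss qualify. Define

$$
M=\mathbb E[f'(s)\,s],\qquad X=\mathbb E\big[f'(s)(\langle g_y,y\rangle-\langle g_x,x\rangle)\big],\qquad \Gamma=\gamma_1\mathbb E|g_x|^2+\gamma_2\mathbb E|g_y|^2 .
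$$

Thus $M$ is the weighted margin, and $X$ is the part of it visible in the gradients at the samples.

**Lemma A.3.** *Along any trajectory, for almost every $t$,*

$$
\frac{d}{dt}\frac{|\psi_{\rm in}|^2}{2}=X-\Gamma,\qquad \frac{d}{dt}\frac{|b|^2}{2}=M-X,\qquad \frac{d}{dt}\frac{|\psi_{\rm out}|^2}{2}=M-\Gamma . \tag{5}
$$

*Proof.* The inner product of a parameter block with its component of $v$ is the derivative of the expectation in Eq. 4 when that block is scaled. Scaling $\psi_{\rm in}$ scales $g^\tau$ and fixes the second term of Eq. 3. Scaling $b$ scales only the second term. Scaling $\psi_{\rm out}$ scales both terms. The three identities follow by the chain rule. ∎

## B The Biases Cannot Outgrow the First Layer

**Summary.** By Eq. 5, margin that is invisible in the gradients accumulates in $|b|^2$. We bound how much can accumulate.

**Assumption II.** *One of the following holds.*

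1. *The network is $D(x)=\sum_{j\le m}a_j\sigma(\langle w_j,x\rangle+b_j)+\langle u,x\rangle$.*
2. *The hidden weights $A$ are constant in time.*
3. *The hidden weights stay in a bounded set and the units are centered. That is, unit $j$ carries a bias coordinate $b_{\pi(j)}$, possibly shared with other units, and*

$$
z_j=b_{\pi(j)}+\langle k_j,Wx\rangle+\sum_{i<j}c_{ji}\,o_i,\qquad o_i=\sigma(z_i)-\sigma(b_{\pi(i)}),
$$

*with $\Phi$ linear in $(Wx,o_1,o_2,\dots)$.*

Case 3 fits Definition A.1 when each $\sigma(b_l)$ is counted as a unit.

In case 2, individual biases can move even when their own units are far from switching. We control them with a conserved quantity.

**Lemma B.1.** *For each finite set $\mathcal N\subset\mathbb R^k$ there is a constant $K_{\mathcal N}$ with the following property. If $\varepsilon>0$ and an absolutely continuous curve $b:[0,T]\to\mathbb R^k$ satisfies*

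$$
\dot b(t)\in\operatorname{span}\{n\in\mathcal N:\ |\langle n,b(t)\rangle|\le\varepsilon\}\quad\text{almost everywhere},
$$

*then $|b(T)|^2\le|b(0)|^2+K_{\mathcal N}\,\varepsilon^2$.*

*Proof.* Let $\mathcal E$ be the finite family of subspaces spanned by subsets of $\mathcal N$, including $\{0\}$. Write $P_E$ for the orthogonal projection onto $E$.

For $E\in\mathcal E$ and $n\in\mathcal N$, the form $|P_Eb|^2+\langle n,b\rangle^2$ depends only on $P_{E+\mathbb Rn}b$ and is positive definite on $E+\mathbb Rn$. Hence there is $\Lambda>0$ such that, for all $E$, $n$ and $b$,

$$
|P_{E+\mathbb Rn}b|^2\le\Lambda\big(|P_Eb|^2+\langle n,b\rangle^2\big).
$$

Set $C_0=0$ and $C_{i+1}=(\Lambda+1)(C_i+1)$. Define

$$
V_E(b)=|b|^2-|P_Eb|^2+C_{\dim E}\,\varepsilon^2,\qquad V=\max_{E\in\mathcal E}V_E .
$$

Then $|b|^2\le V(b)\le|b|^2+C_k\varepsilon^2$. We show that $V$ is conserved.

Let $E$ attain the maximum at $b$, and put $i=\dim E$. Comparison with $\{0\}$ gives $|P_Eb|^2\le C_i\varepsilon^2$. If some $n\in\mathcal N\setminus E$ had $|\langle n,b\rangle|\le\varepsilon$, then

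$$
V_{E+\mathbb Rn}(b)\ge|b|^2+\big(C_{i+1}-\Lambda(C_i+1)\big)\varepsilon^2=|b|^2+(C_i+1)\varepsilon^2>V_E(b).
$$

This contradicts maximality. So $E$ contains every permitted velocity at $b$.

Since $V$ is locally Lipschitz, $V\circ b$ is absolutely continuous. Take an interior time $t$ at which it and $b$ are differentiable and the hypothesis holds. Let $E$ be a maximizer at $b(t)$. The function $(V-V_E)\circ b$ is nonnegative and vanishes at $t$, so its derivative there is zero. Therefore

$$
\frac{d}{dt}V(b)=2\langle b-P_Eb,\dot b\rangle=0 .
$$

The lemma follows with $K_{\mathcal N}=C_k$. ∎

**Lemma B.2.** *Under Assumptions I and II, every trajectory satisfies*

$$
|b(T)|^2\le B+Kr^2\sup_{t\le T}|W(t)|^2\qquad\text{for all }T, \tag{6}
$$

*with $B=|b(0)|^2$. The constant $K$ depends only on the architecture and on $A$ (case 2) or its bound (case 3). In case 1, $K=m$.*

*Proof.* Let $\bar W=\sup_{t\le T}|W(t)|$. The penalties in Eq. 4 do not involve $b$, and relativistic pairing gives the two samples of a pair the same weight. Thus

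$$
\dot b=\mathbb E\big[f'(s)(h^{\tau'}-h^\tau)\big]. \tag{7}
$$

*Case 1.* If $|b_j|>r\bar W$, unit $j$ has the same gate at every sample, so $\dot b_j=a_j\mathbb E[f'(s)(\tau_j'-\tau_j)]=0$. Hence $|b_j(T)|\le\max(|b_j(0)|,r\bar W)$. Square and sum over $j$.

*Case 2.* The vectors $n_j^\tau=\nabla_bz_j^\tau$ depend only on $j$, $\tau$ and $A$, so they form a fixed finite set $\mathcal N$. Given two patterns, consider the linear functions $d_j=\tau_jz_j^\tau-\tau_j'z_j^{\tau'}$ of $(Wx,b)$. They satisfy

$$
d_j=(\tau_j-\tau_j')z_j^\tau+\tau_j'\sum_{i<j}c_{ji}d_i .
$$

By induction, each $d_j$ is a linear combination of those $z_i^\tau$ with $\tau_i\ne\tau_i'$. The same is then true of $D^\tau-D^{\tau'}$. Differentiating in $b$ gives

$$
h^{\tau'}-h^\tau\in\operatorname{span}\{n_j^\tau:\ \tau_j\neq\tau_j'\}.
$$

Now let $\tau$ and $\tau'$ be admissible at $x$ and $y$, with $\tau_j\ne\tau_j'$. Then $z_j(x)z_j(y)\le0$. The functions $z_j$ and $z_j^\tau$ are $C|W|$-Lipschitz in the input, where $C$ depends only on the architecture and $A$. Consequently,

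$$
|z_j(x)|\le|z_j(x)-z_j(y)|\le2Cr\bar W,\qquad |\langle n_j^\tau,b\rangle|=|z_j^\tau(0)|\le3Cr\bar W .
$$

By Eq. 7, Lemma B.1 applies for every $\varepsilon>3Cr\bar W$. This gives Eq. 6 with $K=9C^2K_{\mathcal N}$.

*Case 3.* Since $\sigma$ is 1-Lipschitz and $A$ is bounded, induction gives $|z_j(x)-b_{\pi(j)}|\le Cr\bar W$ for $|x|\le r$.

Suppose $|b_l|>Cr\bar W$. Every unit carrying $b_l$ then has the same gate as $\sigma(b_l)$. With gates fixed, its output is $\tau_j(z_j^\tau-b_l)$, in which the explicit occurrence of $b_l$ cancels. By induction, no $o_j$ depends on $b_l$. Hence $\dot b_l=0$, and we conclude as in case 1 with $K=C^2\dim b$. ∎

## C General Results

**Summary.** We combine Eq. 5 and Eq. 6 to prove Propositions I and II.

For each pair, define

$$
\beta=\min\Big\{2r|g_x|,\ \frac{r^2f'(s)}{\gamma_1}\Big\}+\min\Big\{2r|g_y|,\ \frac{r^2f'(s)}{\gamma_2}\Big\},
$$

where division by zero gives $+\infty$.

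**Theorem C.1.** *Let Assumption I hold, and suppose that either*

- *$b$ and $A$ are bounded along the trajectory, in which case set $\lambda=1$; or*
- *Assumption II holds, in which case set $\lambda=1+Kr^2/2$.*

*Then*

$$
\sup_{T\ge0}\ \int_0^T\mathbb E\big[f'(s)(s-\lambda\beta)\big]\,dt<\infty . \tag{8}
$$

*Moreover, for every $\varepsilon>0$ there are arbitrarily late times at which $s<\lambda\beta+\varepsilon$ with positive probability.*

*Proof.* In both cases $A$ is bounded and Eq. 6 holds. In the first case we take $K=0$ and $B=\sup_t|b|^2$.

Put $Y=\mathbb E[f'(s)\beta]\ge0$ and $N=|\psi_{\rm in}|^2/2$. For each sample,

$$
2f'(s)r|g|-\gamma|g|^2\le f'(s)\min\{2r|g|,\ r^2f'(s)/\gamma\}.
$$

Adding the real and fake terms gives $2X-\Gamma\le Y$. Since $\dot N=X-\Gamma$ and $\Gamma\ge0$, it follows that

$$
\dot N\le Y/2,\qquad X\le Y-\dot N,\qquad \Gamma\le Y-2\dot N. \tag{9}
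$$

The first inequality gives $\sup_{t\le T}|W|^2\le2N(0)+\int_0^TY$. The second gives $\int_0^TX\le N(0)+\int_0^TY$. The bias identity in Eq. 5 and the bound in Eq. 6 now yield

$$
\int_0^TM\le\int_0^TX+\frac{|b(T)|^2}{2}\le(1+Kr^2)N(0)+\frac B2+\lambda\int_0^TY .
$$

This is Eq. 8.

For the last claim, suppose that $s\ge\lambda\beta+\varepsilon$ almost surely for all $t\ge T_0$. Write $\omega=\mathbb Ef'(s)$. Then $M-\lambda Y\ge\varepsilon\omega$, so $Y\le M$, and Eq. 8 gives $\int_{T_0}^\infty\omega\,dt<\infty$.

Let $Z=1+|\psi_{\rm in}|^2+|\psi_{\rm out}|^2$. Since $A$ is bounded, the Lipschitz constant of $D$ is at most a constant times $|a||W|+|u|$. Thus $0<s\le CZ$. By Eq. 5 and Eq. 9,

$$
\dot Z\le Y+2M\le3M\le3CZ\omega .
$$

Grönwall's inequality shows that $Z$ is bounded. Then $s$ stays in a compact interval, so $\omega$ is bounded below by a positive constant. This contradicts its integrability. ∎

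Let $s_{\min}(t)$ be the essential infimum of $s$ at time $t$. Let $G_x(t)$ and $G_y(t)$ be the essential suprema of $|g_x|$ and $|g_y|$. For $\kappa>0$, let $s_*(\kappa)$ be the positive root of $s(1+e^s)=\kappa$. Since $\log(1+\kappa)\ge\kappa/(1+\kappa)$, we have $s_*(\kappa)<\log(1+\kappa)$.

**Corollary C.2.** *Under the hypotheses of Theorem C.1, the following hold.*

(a) *For the logistic loss with $\gamma_1,\gamma_2>0$, we have $\liminf s_{\min}\le s_*(\lambda\rho)<\log(1+\lambda\rho)$.*

(b) *If $\gamma_1,\gamma_2>0$, then $\limsup\frac1T\int_0^T\Gamma\,dt\le\rho$. For the linear loss, also $\limsup\frac1T\int_0^T\mathbb Es\,dt\le\lambda\rho$.*

(c) *For any penalty strengths, $\liminf s_{\min}\le2\lambda r\limsup\,(G_x+G_y)$.*

(d) *If $\gamma_1>0$, then $\liminf s_{\min}\le\lambda r^2/\gamma_1+2\lambda r\limsup G_y$.*

*Proof.* For (a), use $\beta\le\rho f'(s)=\rho/(1+e^s)$. As $f'$ is decreasing, $s<\lambda\rho f'(s)+\varepsilon$ implies $s<s_*(\lambda\rho)+\varepsilon$. For (b), use $Y\le\rho$ in Eq. 9 and Eq. 8. For (c) and (d), use $\beta\le2r(|g_x|+|g_y|)$ and $\beta\le r^2/\gamma_1+2r|g_y|$, respectively. ∎

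Part (a) with $\lambda=1$ is Proposition I, since an equilibrium is a constant trajectory. Parts (a) and (d) under Assumption II are Proposition II. Part (c) says that a positive margin cannot persist while the gradients at the samples vanish.

The value $s_*(\rho)$ is sharp when $\gamma_1=\gamma_2=\gamma$. A linear discriminator on the pair $x=-y$, with $|y|=r$, has the equilibrium $u=f'(s)y/\gamma$, where $s=\rho f'(s)$.

With $n$ real and $n'$ fake samples, uniformly and independently paired, part (a) also gives

$$
\limsup_{t\to\infty}\ \ell\ \ge\ \frac{1}{nn'}\log\Big(1+\frac1{1+\lambda\rho}\Big).
$$

This holds even if training starts at a much smaller loss.

## D Negative Results

**Summary.** We prove Proposition III. Throughout, $f$ is logistic and the samples are fixed.

**Theorem D.1 (Config B).** *Let $\tilde\sigma$ be smooth, with $\tilde\sigma-\sigma$ bounded and $\tilde\sigma'-\sigma'\to0$ at $\pm\infty$. Take $n$ real and $n'$ fake points, all distinct, uniformly and independently paired. Let $\gamma_1,\gamma_2>0$, and use one hidden layer of at least $2(n+n')$ units with activation $\tilde\sigma$. For all $S,\eta>0$, there is a nonempty open set of initializations from which, at all times, every margin exceeds $S$ and $|\nabla D|<\eta$ at every sample.*

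*Proof.* Choose a direction $e$ along which the samples have distinct projections. For $\kappa<\kappa'$ lying between two consecutive projections, the function

$$
\sigma(\langle e,x\rangle-\kappa)-\sigma(\langle e,x\rangle-\kappa')
$$

equals $\alpha(\kappa'-\kappa)$ below $\kappa$ and $\kappa'-\kappa$ above $\kappa'$. A linear combination of these ramps is flat near every sample and has any prescribed common margin on all pairs. So $\inf\ell=0$ for the activation $\sigma$.

Replace $\sigma(z)$ by $\tilde\sigma(Lz)/L$. As $L\to\infty$, values and gradients converge at every sample. Hence $\inf\ell=0$ for $\tilde\sigma$ as well.

For $\tilde\sigma$, training is the gradient flow of the smooth nonnegative function $\ell$. Each set $\{\ell<\delta\}$ is therefore nonempty, open and forward invariant. For small $\delta$, it lies inside the required set. ∎

**Theorem D.2 (Configs C and D).** *Let $\gamma_2=0$ and let $\gamma_1$ be arbitrary. There are samples, a network satisfying Assumption II, and an open set of initializations from which $s\to\infty$ and $|g_y|\to\infty$. The symmetric statement holds when $\gamma_1=0$.*

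*Proof.* Take $x=-2$, $y=2$ and $D(x)=a\max(wx+b,0)$. For $\alpha=0$, this is case 1. For $\alpha>0$, it is case 2, because $\max(z,0)=(\sigma(z)+\alpha\sigma(-z))/(1-\alpha^2)$.

In the region $a>0$, $|b|<2w$, the unit is off at $x$, so $R_1$ contributes nothing. Here $s=a(2w+b)$, and with $\omega=f'(s)$,

$$
\dot a=\omega(2w+b),\qquad \dot w=2\omega a,\qquad \dot b=\omega a .
$$

The quantities $a$, $2w-b$ and $2w+b$ all increase, so the region is invariant. Also $\dot s\ge5a(0)^2f'(s)$, which forces $s\to\infty$. Finally, $g_y=aw>s/4$.

For $\gamma_1=0$, exchange the samples and reverse the sign of $a$. ∎

**Example D.3 (Config E).** In Eq. 2, replace the scalar bias by $\langle A,b\rangle$, where $b\in\mathbb R^2$ and $A$ is a unit vector. Fix $0<\kappa<w$, and start with $a>0$ and $|b|>\kappa$. Steer $A$ to be $b/|b|$ rotated by the angle $\arccos(\kappa/|b|)$, so that $\langle A,b\rangle=\kappa$.

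The discriminator is flat at both samples, and

$$
\dot w=0,\qquad \dot a=2(1-\alpha)f'(s)\kappa,\qquad \dot b=2(1-\alpha)f'(s)aA .
$$

Since $|b|$ increases, the rule remains well defined. The margin $s=2(1-\alpha)a\kappa$ tends to infinity. Thus bounded hidden weights alone do not suffice when their update rule is arbitrary. This rule is not gradient ascent, so the example does not settle the open case in Section 5.

## E The Dirac Problem with a Deep Discriminator

**Summary.** The energy $\theta^2+\psi^2$ of the linear Dirac GAN [3, 4] has an exact analogue at every depth. Lemma B.2 then excludes saturation of the loss.

**Theorem E.1.** *Let the real sample be $x=0$. Let the fake sample $y\in\mathbb R^d$ follow $\dot y=-f'(s)\,\mathbb Eg_y$ while the discriminator follows Eq. 4. Suppose that $f$ is as in Assumption I, the skip connection is present, $\gamma_1\ge0$ and $\gamma_2>0$.*

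*Under Assumption II, every trajectory is bounded and satisfies $y(t)\to0$ and $\int_0^\infty\Gamma\,dt<\infty$. For the linear loss, the last two conclusions hold without Assumption II.*

*Proof.* Write $\omega=f'(s)$. Since $x=0$, we have $X=\omega\langle\mathbb Eg_y,y\rangle=-\frac{d}{dt}|y|^2/2$. Lemma A.3 does not use the bound on the samples, and it gives

$$
\frac{d}{dt}\big(|\psi_{\rm in}|^2+|y|^2\big)=-2\Gamma .
$$

Let $r^2$ be the initial value of this energy. Then $|y|\le r$, $|\psi_{\rm in}|\le r$ and $\int_0^\infty\Gamma\le r^2/2$.

Under Assumption II, Lemma B.2 shows that $b$ is bounded. Since $\int_0^TX$ is bounded, Eq. 5 bounds $\int_0^TM$ and then $\psi_{\rm out}$. Thus $s$ is bounded, and $\omega\ge c$ for some $c>0$. For the linear loss, $\omega=1$ for every architecture.

It remains to show $y\to0$. The skip connection satisfies

$$
\dot u=\omega y-\gamma_1\mathbb Eg_x-\gamma_2\mathbb Eg_y .
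$$

Hence $|\dot u-\omega y|\le C\sqrt\Gamma$. Because $\gamma_2>0$, we also have $|\dot y|\le C\sqrt\Gamma$.

Fix $L>0$. By Cauchy–Schwarz, $\int_t^{t+L}\sqrt\Gamma\to0$ as $t\to\infty$. Therefore

$$
u(t+L)-u(t)=\Big(\int_t^{t+L}\omega\Big)\,y(t)+o(1).
$$

The left side has norm at most $2r$, so $\limsup|y(t)|\le2r/(cL)$. Since $L$ is arbitrary, $y(t)\to0$. ∎

## F Equilibria and Transport

**Summary.** Stationarity of the biases balances mass. Stationarity of the first layer then determines the slopes.

Suppose the first layer is dense and has its own bias $b_1$, so that $D$ depends on $(W,b_1)$ only through $Wx+b_1$. Let $\delta_x=\nabla_{b_1}D^\tau$ and $\delta_y=\nabla_{b_1}D^{\tau'}$ be the signals sent back to this layer. A sample with signal $\delta$ has slope $g_\delta=W^\top\delta+u$.

**Theorem F.1.** *At an equilibrium, suppose that the distinct signals occurring with positive probability are linearly independent. Then, for each such $\delta$,*

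$$
\mathbb E\big[f'(s)\mathbf 1_{\delta_x=\delta}\big]=\mathbb E\big[f'(s)\mathbf 1_{\delta_y=\delta}\big],
$$

$$
\big(\gamma_1\mathbb P(\delta_x=\delta)+\gamma_2\mathbb P(\delta_y=\delta)\big)\,g_\delta=\mathbb E\big[f'(s)(y\mathbf 1_{\delta_y=\delta}-x\mathbf 1_{\delta_x=\delta})\big].
$$

*In particular, $\mathbb E[f'(s)|g_x|^2]=\mathbb E[f'(s)|g_y|^2]$. For the linear loss,*

$$
(\gamma_1+\gamma_2)\,g_\delta=\mathbb E[y\mid\delta_y=\delta]-\mathbb E[x\mid\delta_x=\delta].
$$

*Proof.* The $b_1$ and $W$ components of $v=0$ read

$$
\mathbb E[f'(s)(\delta_y-\delta_x)]=0,
$$

$$
\mathbb E\big[\delta_y(f'(s)y-\gamma_2g_y)^\top-\delta_x(f'(s)x+\gamma_1g_x)^\top\big]=0 .
$$

Group the terms by signal. By independence, the coefficient of each signal vanishes, which gives the two equations. Multiplying the first by $|g_\delta|^2$ and summing gives the equality of norms. Setting $f'=1$ gives the last claim. ∎

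**Theorem F.2.** *Let the real and fake laws $p,q$ on $\mathbb R$ be atomless and compactly supported. Take the linear loss, one hidden layer with a skip connection, and $\gamma=\gamma_1+\gamma_2>0$. Let $T$ be the monotone optimal transport map from $q$ to $p$. At any equilibrium, on every interval $I$ cut out by the kinks of the units with $a_jw_j\neq0$, we have $p(I)=q(I)$. If this mass is positive, then*

$$
D'|_I=\gamma^{-1}\,\mathbb E_q[\,y-T(y)\mid y\in I\,].
$$

*Consequently, the law $q_h$ of $y-hD'(y)$ satisfies*

$$
\mathcal W_2^2(q_h,p)\le\mathcal W_2^2(q,p)-h(2\gamma-h)\,\mathbb E_q|D'|^2 ,
$$

*where $\mathcal W_2$ is the quadratic Wasserstein distance.*

*Proof.* Define the signed measures $\mu=q-p$ and $\nu=x\,\mu-D'\,(\gamma_1p+\gamma_2q)$. We have $\mu(\mathbb R)=0$, and stationarity of $u$ gives $\nu(\mathbb R)=0$.

For a unit with $a_jw_j\ne0$, stationarity of $b_j$ and $w_j$ gives

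$$
\int\sigma'(w_jx+b_j)\,d\mu=\int\sigma'(w_jx+b_j)\,d\nu=0 .
$$

Since $\alpha<1$, both measures assign zero mass to each half-line at this kink. By subtraction, $\mu(I)=\nu(I)=0$ for every interval $I$ in the statement.

The distribution functions of $p$ and $q$ therefore agree at the endpoints of $I$, so $T$ sends $q|_I$ to $p|_I$. As $D'$ is constant on $I$, the equation $\nu(I)=0$ becomes

$$
\gamma\,q(I)\,D'|_I=\int_I(y-T(y))\,dq .
$$

This is the formula for $D'$. It implies $\mathbb E_q[(y-T(y))D'(y)]=\gamma\,\mathbb E_q|D'|^2$. The last claim follows by expanding $\mathcal W_2^2(q_h,p)\le\mathbb E_q|y-hD'(y)-T(y)|^2$. ∎
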